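# Boundedness of splitting methods for the nonsymmetric Eigenvalue Complementarity Problem is undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence analysis of the splitting methods of Iusem, Júdice, Sessa and Sarabando for the Eigenvalue Complementarity Problem EiCP$(A,B)$ assumes that the iterates are bounded. We ask whether this property can be recognized from the data. We consider the two methods without line search, with their recommended splittings, in exact arithmetic and on nonsymmetric integer data. No algorithm decides whether the iterates are bounded for all starting points, even if $B=I$, $A+A^t=-2I$ and the problem has a unique normalized solution, which is strictly complementary. For general definite data of a suitable fixed order, the question is $\Pi^1_1$-complete. It stays so when the normalized iterates are known to converge to a solution from every starting point. Conversely, bounded iterates need not converge: in a suitable fixed order, convergence from all starting points is $\Pi^1_1$-complete even when boundedness is known.

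**KEYWORDS** Eigenvalue problems; complementarity problems; splitting methods; undecidability

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 65F15; 03D35

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite (PD), that is, $x^tBx>0$ for $x\ne0$. The *Eigenvalue Complementarity Problem* EiCP$(A,B)$ [15,17] asks for $\lambda\in\mathbb R$ and $x\neq0$ satisfying

$$w=(\lambda B-A)x\ge0,\qquad x\ge0,\qquad x^tw=0.\tag{1}$$

A solution always exists [10]. It is *strictly complementary* if $x+w>0$. For symmetric data, solutions correspond to stationary points of the Rayleigh quotient on the simplex [15]. Methods for nonsymmetric data include projection algorithms [14] and a semi-smooth Newton algorithm [1].

Iusem, Júdice, Sessa and Sarabando [9] introduced splitting methods, which solve one Linear Complementarity Problem (LCP) per iteration. Two of them, A1 and B1, accept nonsymmetric data. If a sequence generated by A1 is bounded, its cluster points solve (1), and under further nondegeneracy assumptions it converges [9, Propositions 2.3 and 2.5]. The search for conditions on the data that guarantee boundedness is posed in [9] as an open problem.

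In this paper, we ask whether a complete set of such conditions can exist, and how far boundedness is from convergence. With the splittings recommended in [9], both methods include the iteration

$$x^{k+1}=\frac{(Wx^k)^+}{\lambda_k},\qquad \lambda_k=\frac{(x^k)^tWx^k}{(x^k)^tx^k},\qquad 0\ne x^0\ge0,\tag{2}$$

where $W$ is any PD matrix and $(\cdot)^+$ is the componentwise positive part. If $W=I+S$ with $S$ skew-symmetric, (2) becomes

$$x^{k+1}=(x^k+Sx^k)^+.\tag{3}$$

We prove the following for integer matrices.

(a) It is undecidable whether all sequences (3) are bounded, even if the EiCP has a unique normalized solution and this solution is strictly complementary (Theorem 4.4). For one fixed $S$, boundedness from a given rational starting point is undecidable (Theorem 4.5).

(b) For PD matrices of a suitable fixed order, boundedness of all sequences (2) is $\Pi^1_1$-complete. This holds even if $x^k/\|x^k\|$ is known to converge to the unique normalized solution for every $x^0$ (Theorem 5.2 and Corollary 5.4).

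(c) Bounded sequences (2) may fail to converge. For a suitable fixed order, convergence of all sequences is $\Pi^1_1$-complete, even if all of them are known to be bounded (Theorem 5.3 and Corollary 5.4).

A set of integers is $\Pi^1_1$ if it can be defined by a universal quantifier over the reals followed by an arithmetical formula. It is complete if every such set reduces to it by a computable map. A complete set is not arithmetical, so neither it nor its complement is recursively enumerable [16]. Hence, by (b), every system of sufficient conditions that is checked through finite certificates misses some instance whose sequences are all bounded.

The simulation of Turing machines by piecewise linear maps goes back to Moore [13] and Siegelmann and Sontag [18], whose encoding of words by real numbers we use. The closest earlier work is that of Blondel et al. [4,5]. They derived the undecidability of global stability for piecewise affine and saturated linear systems from a theorem of Hooper [8], and we follow this strategy in (a). Later results concern neural network controllers [11], model predictive control [12], narrow networks [6], piecewise linear flows [3] and replicator dynamics [2]. The use of recursive trees to prove high undecidability is developed in [7].

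To our knowledge, none of these results covers (2) or (3). In (3), each influence of one variable on another comes with an opposite influence of the same size, and the norm never decreases. Since all starting points are allowed, these unwanted influences must be controlled on the whole orthant. Proposition 4.1, which does this, is the main new step. Results (b) and (c) also use the particular scaling in (2), which turns boundedness into a square-summability condition.

The paper is organized as follows. Section 2 recalls the algorithms. Section 3 represents stack machines by a piecewise linear recursion. Sections 4 and 5 treat the skew-symmetric and the positive definite cases, and Section 6 contains the conclusions.

## 2. The splitting methods with the recommended matrices

We write $e$ for a vector of ones, $e^i$ for a canonical vector, $|x|$ for the 1-norm and $\|x\|$ for the Euclidean norm. The notation $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ lies between two positive constants for large $k$. The problem LCP$(M,q)$ asks for $x\geq0$ with $Mx+q\ge0$ and $x^t(Mx+q)=0$.

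**Algorithms A1 and B1** [9]

▹ **Initialization Step.** Take $0\ne x^0\ge0$ and a splitting $A=C-D$ with $D$ symmetric. For A1, $D$ is PD. For B1, $D$ is positive semi-definite, $A$ is PD and $B$ is symmetric.

▹ **Iterative Step.** Put $\mu_k=(x^k)^tAx^k/(x^k)^tBx^k$. In A1, $x^{k+1}$ solves LCP$(D,(\mu_kB-C)x^k)$. In B1, it solves LCP$(\mu_kB+D,-Cx^k)$.

We omit the stopping test, so all sequences are infinite. The recommended splittings are $D=-(A+A^t)/2$ for A1 with $A$ negative definite, and $D=0$ for B1.

**Proposition 2.1:** *Let $W$ be PD and let $\{x^k\}$ be given by (2).*

(i) *With the recommended splittings, $\{x^k\}$ is generated by B1 on EiCP$(W,I)$ and by A1 on EiCP$(-I,W)$. If $W=I+S$ with $S^t=-S$, it is also generated by A1 on EiCP$(S-I,I)$.*

(ii) $\|x^{k+1}\|^2\ge\|x^k\|^2+\|x^{k+1}-x^k\|^2$.

(iii) $\|x^{k+1}\|^2\le\|x^k\|^2+\lambda_k^{-2}\|(W-\mu I)x^k\|^2$ *for every $\mu\in\mathbb R$.*

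**Proof:** (i) The three subproblems are LCP$(\lambda_kI,-Wx^k)$, LCP$(I,-Wx^k/\lambda_k)$ and LCP$(I,-x^k-Sx^k)$.

(ii) As in [9, Proposition 2.2], this follows from $(x^k)^tx^{k+1}\ge(x^k)^tWx^k/\lambda_k=\|x^k\|^2$.

(iii) Since $\lambda_kx^k$ is the orthogonal projection of $Wx^k$ on the line through $x^k$, we have $\|Wx^k\|^2\le\lambda_k^2\|x^k\|^2+\|(W-\mu I)x^k\|^2$. Now use $\lambda_k\|x^{k+1}\|\le\|Wx^k\|$. ■

## 3. A piecewise linear recursion for stack machines

### 3.1. Stack machines

A *machine* has finitely many rules and $d\ge1$ stacks, each holding an infinite word over a finite alphabet $\Sigma$. Rule $i$ consists of a left side $a^i\in\Sigma^d$, finite (possibly empty) words $w^i_1,\dots,w^i_d$, and a weight $\tau_i\in\{1,2\}$. It applies when the top symbols form $a^i$, and it replaces the top symbol of stack $j$ by $w^i_j$. Different rules have different left sides, and the machine stops when no rule applies. A *run* is the sequence of rules applied from some initial contents, which are arbitrary.

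We identify the symbols with distinct positive multiples of 3 and put $b=4(\max\Sigma+1)$. For $a\in\Sigma$, a finite word $w$ and $\zeta\in\mathbb R$, define

$$[\emptyset;\zeta]=\zeta,\qquad [aw;\zeta]=a+[w;\zeta]/b.$$

By induction on the length of $w$, for $1/4\le\delta\le1$,

$$|\zeta|\le\delta b\quad\Longrightarrow\quad |[w;\zeta]|\le\delta b\ \text{ and }\ |[aw;\zeta]-a|\le\delta.\tag{4}$$

Rule $i$ defines an affine map of $\mathbb R^d$ by $f_i(r)_j=[w^i_j;\,b(r_j-a^i_j)]$. An *orbit of width $\delta$* is an infinite sequence $(r^l,i_l)$ with $r^{l+1}=f_{i_l}(r^l)$ and $\|r^l-a^{i_l}\|_\infty\le\delta$.

**Proposition 3.1:** (i) *Every infinite run is the rule sequence of an orbit of width $1/4$.*

(ii) *The rule sequence of an orbit of width 1 is an infinite run.*

**Proof:** (i) Give an infinite word $a_1a_2\cdots$ the value $\sum_m a_mb^{1-m}\in(0,b/4]$. Prefixing $w$ to a word of value $\zeta$ gives the value $[w;\zeta]$. So the values of the stacks form the required orbit.

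(ii) Fix a stack $j$. We choose its initial word one symbol at a time. We maintain $r^l_j=[w;\zeta]$ with $|\zeta|\le b$, where $w$ is the part of the current stack above the symbols not yet chosen. Initially $w$ is empty.

At step $l$, let $a=a^{i_l}_j$. If $w$ is empty, choose $a$ as the next symbol and rewrite $r^l_j=[a;b(r^l_j-a)]$. So we may assume $w=a'w'$. By (4), $|r^l_j-a'|\le1$, hence $|a-a'|\le2$ and $a=a'$. Thus the top symbol is the one required by rule $i_l$, and $r^{l+1}_j=[w^{i_l}_jw';\zeta]$. Symbols that are never chosen can be arbitrary. ■

### 3.2. The recursion

The construction of Section 4 subtracts an unknown multiple of $e$ at each step. We therefore store information in differences of components.

Let $E_0$ be the space of vectors $y$ with one *block* $(\rho_i,\eta_i)\in\mathbb R\times\mathbb R^{d+1}$ for each rule $i$. Define the linear functions

$$\rho(y)=\sum_i\rho_i,\qquad z(y)=(z_0,\dots,z_d)=\sum_i(\eta_i-\rho_ie),\qquad s(y)=z_0.$$

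Let $\mathcal L_i$ consist of the $2d+1$ linear forms

$$\pm(z_j-a^i_js)-s/2\quad(1\le j\le d),\qquad s/4-\rho.$$

Let $F_i$ be the rational matrix with $F_i(1,r)=\tau_i(1,f_i(r))$ for all $r$. Put $\Phi=\max_i\|F_i\|_\infty$ and $\Gamma=16b(\Phi+2)$.

Let $E_1$ be the space of vectors $(u_*,u,v)$, where $u_*\in\mathbb R$, $u\in\mathbb R^{d+1}$, and $v$ has a component $v_{i\phi}$ for each rule $i$ and each $\phi\in\mathcal L_i$. Define $V_0:E_0\to E_1$ and $V_1:E_1\to E_0$ by

$$V_0y=\big(s(y),\ z(y)+s(y)e,\ (\Gamma\phi(y))_{i,\phi}\big),\tag{5}$$

$$\text{block $i$ of }V_1(u_*,u,v)=\big(0,F_i(u-u_*e)\big)+\Big(u_*-\sum_{\phi\in\mathcal L_i}v_{i\phi}\Big)e.\tag{6}$$

Subscripts of $V$ and $E$ are read modulo 2. We study the recursion

$$y^{k+1}=(V_ky^k-\theta_ke)^+,\qquad\theta_k\ge0,\qquad 0\le y^0\in E_0.\tag{7}$$

Let $N$ be an integer exceeding $\dim E_0$, $\dim E_1$ and the sum of the absolute values of all entries of $V_0$ and $V_1$. Then $|y^{k+1}|\le N|y^k|$. Put $C_0=(d+1)b$, and fix an integer $c\ge8NC_0$ such that $cV_0$ and $cV_1$ are integer matrices. Note that $c\ge256$.

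**Proposition 3.2:** *If block $i$ of $y^2$ is nonzero, then $s(y^0)>0$, $\rho(y^0)>0$ and $z(y^0)=s(y^0)(1,r)$ with $\|r-a^i\|_\infty\le1$. In particular, $z(y^0)>0$ and $y^2$ has no other nonzero block.*

**Proof:** Evaluate $s,z,\rho$ at $y^0$. Put $m=\|z\|_\infty$ and write $y^1=(u_*,u,v)$. The entries of $(u_*,u)$ lie in $[0,2m]$, and by (6) they are not all zero. Hence $m>0$ and $\theta_0<2m$. Also by (6), $v_{i\phi}<(2\Phi+2)m$ for $\phi\in\mathcal L_i$. Since $\Gamma\phi(y^0)\le v_{i\phi}+\theta_0$, we get $\phi(y^0)\le m/(8b)$.

In particular, $|z_j-a^i_js|\le s/2+m/(8b)$ for $1\le j\le d$. This gives $s\ge-m/(4b)$. It also gives $m\le b|s|/4+m/(8b)$, so $m\le b|s|$. Therefore $s>0$, and $\phi(y^0)\le s/8$ for all $\phi\in\mathcal L_i$. The claims on $\rho$ and $r$ follow. Different left sides are at distance at least 3, so $i$ is unique. ■

**Proposition 3.3:** *Suppose that $y^k\ne0$ for all $k$, and put $s_l=s(y^{2l})$. Then $y^{2l+2}$ has exactly one nonzero block $i_l$, and $(i_l)$ is an infinite run. Moreover, $s_{l+1}=\tau_{i_l}s_l>0$ and $|y^{2l}|\asymp|y^{2l+1}|\asymp s_l$.*

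**Proof:** Proposition 3.2 applies to every $y^{2l}$. It gives the uniqueness of $i_l$ and $z(y^{2l})=s_l(1,r^l)>0$, with $\|r^l-a^{i_l}\|_\infty\le1$. It also gives $\rho(y^{2l+2})>0$ and $z(y^{2l+2})>0$. So all entries of block $i_l$ of $y^{2l+2}$ are positive, and none was truncated in (7).

Write $y^{2l+1}=(u_*,u,v)$. The first entry of that block is at most $u_*$, so $u_*>0$. By (5), $u=z(y^{2l})+u_*e$, and then (6) yields $z(y^{2l+2})=F_{i_l}z(y^{2l})$. Thus $s_{l+1}=\tau_{i_l}s_l$ and $(r^l,i_l)$ is an orbit of width 1. By Proposition 3.1, $(i_l)$ is a run.

Finally, $\rho(y^{2l+2})\le u_*\le s_l\le s_{l+1}$, so $s_l\le|y^{2l}|\le C_0s_l$ for $l\ge1$. The estimate for odd indices follows from $|y^{k+1}|\le N|y^k|$. ■

We say that $0\le y\in E_0$ *encodes* $r\in\mathbb R^d$ if

$$s(y)>0,\qquad z(y)=s(y)(1,r),\qquad\rho(y)>s(y)/4,\qquad|y|<C_0s(y).$$

**Proposition 3.4:** *Let $y^0$ encode $r$, where $\|r-a^i\|_\infty\le1/2$ and $f_i(r)>0$.*

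(i) *If $\theta_0\le|y^0|/c$, then $|y^1|\ge|y^0|/c$.*

(ii) *If also $\theta_1\le|y^1|/c$, then $|y^2|\ge|y^1|/c$, the only nonzero block of $y^2$ is $i$, and $y^2$ encodes $f_i(r)$.*

**Proof:** Evaluate $s,z$ at $y^0$. Both $|y^0|$ and $|y^1|$ are at most $NC_0s\le cs/8$.

(i) We have $\theta_0\le s/8$. So $u_*=s-\theta_0$, $u=z+u_*e$ and $|y^1|\ge s$.

(ii) We have $\theta_1\le s/8$, and $v_{i\phi}=0$ for $\phi\in\mathcal L_i$. Block $i$ of $y^2$ is therefore $(0,F_iz)+\rho'e$, with $3s/4\le\rho'\le s$. The other blocks vanish by Proposition 3.2. Since $s\le s(y^2)\le2s$, and $\|f_i(r)\|_\infty\le b/2$ by (4), the claims follow. ■

## 4. The skew-symmetric case

Put $K=c^{36}$ and $L=K^3/c^4=c^{32}K^2$. We use vectors

$$x=(y_0,y_1,y_2,y_3,g_0,g_1,g_2,g_3,h)\in\mathbb R^n,$$

with *layers* $y_j\in E_j$ and scalars $g_j$ and $h$. The index $j$ is read modulo 4, and $n\le c$. Let $S$ be the integer matrix for which (3) reads

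$$\begin{aligned}
y_j^{k+1}&=\big(y_j^k+KV_{j-1}y_{j-1}^k-KV_j^ty_{j+1}^k-(Lg_j^k+Kg_{j-1}^k+h^k)e\big)^+,\\
g_j^{k+1}&=\big(g_j^k+Le^ty_j^k+Ke^ty_{j+1}^k-2h^k\big)^+,\\
h^{k+1}&=h^k+\textstyle\sum_je^ty_j^k+2\sum_jg_j^k.
\end{aligned}\tag{8}$$

By inspection, $S^t=-S$. The computation is meant to travel around the four layers. The variables $g_j$ erase what it leaves behind, and $h$ erases the $g_j$.

Put $Y_k=\sum_j|y_j^k|$. Since $1+2KN\le cK$, we have

$$|y_j^{k+1}|\le|y_j^k|+cK\big(|y_{j-1}^k|+|y_{j+1}^k|\big),\qquad Y_{k+1}\le cKY_k,\tag{9}$$

$$Lg_j^k+Kg_{j-1}^k+h^k\ge cKY_k\quad\Longrightarrow\quad y_j^{k+1}=0.\tag{10}$$

We call $\{x^k\}$ *persistent* if $Y_k>0$ for all $k$.

**Proposition 4.1:** *Let $x^0\ge0$ be arbitrary.*

(i) *If $\{x^k\}$ is not persistent, it is eventually constant and equal to a multiple of $e^n$.*

(ii) *If it is persistent, then for $k\ge3$ exactly one layer $j_k$ is nonzero, and $j_{k+1}=j_k+1$. From any $k_0\geq3$ with $j_{k_0}$ even, the vectors $K^{-k}y^k_{j_k}$ satisfy a recursion of the form (7). Moreover, $|x^k|\asymp Y_k$.*

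**Proof:** (i) If $Y_k=0$, the layers remain zero. Then $g_j^{k+1}\le g_j^k\le h^{k+1}$, so $g_j^{k+2}=0$ for all $j$. Nonnegative multiples of $e^n$ are fixed points of (8).

(ii) We first show that $Y_k$ grows quickly. By (10), $h^k<cKY_k$ for all $k$. Together with (8) and (9), this gives

$$\min\{g_j^{k+1},g_j^{k+2}\}\ge L|y_j^k|-4c^2K^2Y_k.\tag{11}$$

For the largest layer, the right-hand side is at least $LY_k/8$. Hence $LY_k/4\le h^{k+2}<cKY_{k+2}\le c^2K^2Y_{k+1}$, and so

$$Y_{k+1}\ge c^{-7}KY_k.\tag{12}$$

Let $\sigma_j^k=|y_j^k|/Y_k$. If $\sigma_j^k\ge c^{-28}$, the right-hand side of (11) is at least $c^3K^2Y_k$. Since $L\ge K$ and $Y_{k+1},Y_{k+2}\le c^2K^2Y_k$, it follows from (10) that

$$\sigma_j^k\ge c^{-28}\quad\Longrightarrow\quad\text{layers $j$ and $j+1$ vanish at times $k+2$ and $k+3$.}\tag{13}$$

Next, (9) and (12) give $\sigma_{j-1}^k+\sigma_{j+1}^k\ge c^{-8}\sigma_j^{k+1}-c^{-37}$. So if $\sigma_j^{k+1}\ge c^{-19}$, one of $\sigma^k_{j\pm1}$ is at least $c^{-9}\sigma_j^{k+1}$. Apply this three times, starting from the largest layer $m_3$ at time $k+3$, for which $\sigma^{k+3}_{m_3}\ge c^{-1}$. We obtain indices $m_0,\dots,m_3$, with consecutive ones differing by $\pm1$, such that $\sigma^{k+l}_{m_l}\ge c^{-28}$ for $0\le l\le3$.

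By (13), $m_2\ne m_0$, $m_3\ne m_0+1$ and $m_3\ne m_1$. Parity then forces $m_2=m_0+2$, $m_3=m_0+3$ and $m_1=m_0+1$. Now apply (13) to $m_0$ at time $k$ and to $m_1$ at time $k+1$. It shows that only layer $m_3$ is nonzero at time $k+3$. This holds for every $k\ge0$. For $k\ge1$, it follows that $j_{k+2}=m_2=j_{k+3}-1$.

When only layer $j$ is nonzero, (8) gives $y_{j+1}^{k+1}=(KV_jy_j^k-\theta e)^+$ with $\theta\ge0$, which is (7) after scaling. Finally, $h^k<cKY_k$ and $\sum_jg_j^k\le h^{k+1}<c^2K^2Y_k$, so $|x^k|\asymp Y_k$. ■

For the converse, call $x^k$ *prepared* if layer $k$ is its only nonzero layer, $g_k^k=g_{k+1}^k=0$, and

$$KY_k<g_{k-1}^k<cLY_k/K,\qquad g_{k-2}^k<2h^k,\qquad h^k<KY_k/c.\tag{14}$$

**Proposition 4.2:** *Let $k$ be even. Suppose that $x^k$ is prepared and that its nonzero layer encodes $r$, where $\|r-a^i\|_\infty\le1/2$ and $f_i(r)>0$. Then $x^{k+1}$ and $x^{k+2}$ are prepared, and the components that this requires to vanish are strictly negative before truncation. The nonzero layer of $x^{k+2}$ encodes $f_i(r)$, and its only nonzero block is $i$.*

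**Proof:** Note that $h^k>0$. Before truncation, layers $k-1$ and $k$ are negative, because $Kg^k_{k-1}>cKY_k$. Layer $k+2$ is at most $-h^ke$. The values of $g_{k+1}$ and $g_{k+2}$ are $-2h^k$ and $g^k_{k-2}-2h^k$, both negative.

The remaining layer is $y^{k+1}_{k+1}=K\big(V_ky^k_k-(h^k/K)e\big)^+$, and $h^k/K<Y_k/c$. By Proposition 3.4(i), $Y_{k+1}\ge KY_k/c$. Hence

$$KY_{k+1}\le cK^2Y_k<g_k^{k+1}=LY_k-2h^k<cLY_{k+1}/K,$$

$$g_{k-1}^{k+1}\le g^k_{k-1}+KY_k<2g_{k-1}^k<2h^{k+1},$$

$$h^{k+1}\le5h^k+Y_k+2g_{k-1}^k\le3K^2Y_k/c^3<KY_{k+1}/c.$$

So $x^{k+1}$ is prepared. The second step is the same, with Proposition 3.4(ii). ■

For $r>0$ with $\|r\|_\infty\le b/2$, define a starting point $x(r)$ as follows. One block of $y_0$ equals $(0,1,r)+e$, $g_3=2K|y_0|$, $h=|y_0|$, and all other components vanish. Then $x(r)$ is prepared and $y_0$ encodes $r$.

Given an infinite run $(i_l)$, let $\omega_l=\tau_{i_0}\cdots\tau_{i_{l-1}}$, with $\omega_0=1$. A persistent sequence *follows* this run if there are $k_0$ and $\gamma>0$ such that:

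- for $l\ge1$, the only nonzero layer $y$ of $x^{k_0+2l}$ has even index, its only nonzero block is $i_{l-1}$, and $s(y)=\gamma K^{2l}\omega_l$;
- $|x^{k_0+2l}|\asymp|x^{k_0+2l+1}|\asymp K^{2l}\omega_l$.

**Corollary 4.3:** *Every persistent sequence follows an infinite run, and every infinite run is followed by a persistent sequence.*

**Proof:** The first claim combines Propositions 4.1(ii) and 3.3. For the second, take the orbit of Proposition 3.1(i) and start at $x(r^0)$. By Proposition 4.2, all iterates are prepared and the nonzero blocks are those of the given run. Proposition 3.3 then applies with $k_0=0$. ■

A Turing machine is *mortal* if it halts from every state and every tape content, including tapes with infinitely many nonblank symbols. Hooper [8] proved that mortality is undecidable.

**Theorem 4.4:** *From a Turing machine $T$ one can compute a skew-symmetric integer matrix $S$ with the following properties.*

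(i) *Up to scaling, $(\lambda,x)=(-1,e^n)$ is the only solution of EiCP$(S-I,I)$, and it is strictly complementary.*

(ii) *If $T$ is mortal, every sequence (3) reaches a solution in finitely many iterations and stays there.*

(iii) *If $T$ is not mortal, some sequence (3) is unbounded.*

*Hence it is undecidable whether all sequences (3) are bounded, even for matrices satisfying (i).*

**Proof:** Represent $T$ with three stacks, holding the state, the left half of the tape, and the right half with the scanned cell on top. Consider a transition that reads $a$ in state $p$, writes $a'$ and enters state $p'$. For each tape symbol $o$, it gives the rule $(p,o,a)\to(p',a'o,\emptyset)$ if the head moves right, and $(p,o,a)\to(p',\emptyset,oa')$ if it moves left. All weights are 1.

An infinite run never reads a state symbol on a tape stack, so such symbols can be replaced by blanks. Thus an infinite run exists exactly when $T$ is not mortal. Let $S$ be given by (8). Items (ii) and (iii) follow from Proposition 4.1(i) and Corollary 4.3.

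For (i), complementarity forces $\lambda=-1$, so $w=-Sx\ge0$. The last component of this inequality forces $x$ to be a multiple of $e^n$. The first $n-1$ components of $-Se^n$ are positive and the last one is zero. ■

The next result shows that undecidability persists for a given starting point, and is not confined to a null set of such points.

**Theorem 4.5:** *There is a fixed skew-symmetric integer matrix $S$ for which it is undecidable whether (3) is bounded from a given rational $x^0$. This remains true under the promise that either the sequence is eventually constant, or all sequences starting near $x^0$ are unbounded.*

**Proof:** Represent a universal Turing machine as above, with bottom markers on the tape stacks that supply blanks and are never removed. We may assume that it makes at least two steps. On a given input, stack $j$ at step $l$ consists of a nonempty finite word $w_{jl}$ above a fixed tail that is never read.

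For any constants $|\zeta_j|\le b/2$, the vectors with components $r_j^l=[w_{jl};\zeta_j]$ evolve by the maps $f_{i_l}$. By (4), they stay within $1/2$ of the top symbols. Take $\zeta=0$ and $x^0=x(r^0)$. Proposition 4.2 applies as long as the run lasts.

Suppose that the machine stops at step $l\geq2$. Then the nonzero layer of $x^{2l}$ encodes $r^l$, which is at distance more than 1 from every left side. By Propositions 4.1(ii) and 3.2, the sequence is not persistent, so it is eventually constant.

Suppose that the machine never stops. By continuity and the strict inequalities in Proposition 4.2, every starting point near $x^0$ has a prepared second iterate whose nonzero layer encodes a vector near $r^1$. This vector corresponds to a small $\zeta$. So Proposition 4.2 applies forever, and the sequence is persistent, hence unbounded. The result follows from the undecidability of the halting problem. ■

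## 5. The positive definite case

With $S$ and $K$ as in Section 4, let

$$W=\begin{pmatrix}I+S&0\\U&KI\end{pmatrix},\tag{15}$$

where $U$ has one or two rows and entries in $\{0,\pm1\}$. The quadratic form of $W$ is $\|x\|^2+\xi^tUx+K\|\xi\|^2$, and $\|U\|^2\le2n<4K$. So $W$ is PD.

In this section, $\hat p^k$ denotes the iterates (2). They are positive multiples of the vectors $p^k=(x^k,\xi^k)$ given by $p^0=\hat p^0$ and $p^{k+1}=(Wp^k)^+$. Here $\{x^k\}$ obeys (8), and

$$\xi^{k+1}=(K\xi^k+Ux^k)^+.\tag{16}$$

Put $\epsilon_k=|x^k|/|p^k|$.

**Proposition 5.1:** *If $\sum_k\epsilon_k^2<\infty$, then $\{\hat p^k\}$ is bounded. The converse holds when $\{x^k\}$ is persistent.*

**Proof:** The numbers $\lambda_k$ are bounded away from zero, and $(W-KI)p^k$ is a linear function of $x^k$ alone. By Proposition 2.1(iii), $\|\hat p^{k+1}\|^2\le(1+C_1\epsilon_k^2)\|\hat p^k\|^2$ for a constant $C_1$.

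In the persistent case, layer $j_k$ vanishes at time $k+1$, and its norm in $\hat p^k$ is $\asymp\epsilon_k\|\hat p^k\|$ by Proposition 4.1(ii). Proposition 2.1(ii) then gives $\|\hat p^{k+1}\|^2\ge(1+C_2\epsilon_k^2)\|\hat p^k\|^2$ for large $k$, with $C_2>0$. ■

### 5.1. A machine that searches a tree

A *tree* is a set of finite sequences of natural numbers that is closed under taking prefixes. We use the following theorem of Kleene [16, Chapter 16]. There are trees $T_\nu$, $\nu\in\mathbb N$, with membership decidable uniformly in $\nu$, such that

$$P=\{\nu:\ T_\nu\text{ has no infinite branch}\}$$

is $\Pi^1_1$-complete.

The machine $M_\nu$ has a stack for its control state, an input stack, a node stack and some work stacks. Its alphabet includes symbols $\mathsf 0,\mathsf 1,\#$. The node stack *stores* $(\alpha_1,\dots,\alpha_m)$ if it reads $\mathsf 1^{\alpha_1}\mathsf 0\cdots\mathsf 1^{\alpha_m}\mathsf 0$ upwards from its topmost $\#$. There are four instructions, each with its own control states and one entry state.

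(I1) Move symbols from the input stack to the node stack, up to and including the first $\mathsf 0$. Stop on a symbol other than $\mathsf 0$ or $\mathsf 1$. Go to (I2).

(I2) Test whether the node stack stores an element of $T_\nu$. If so, go to (I3). Otherwise stop.

(I3) Scan the node stack down to its first $\#$, and the input stack down to its first $\mathsf 0$. Go to (I4).

(I4) Remove the top input symbol by a single rule. If it is $\mathsf 1$, go to (I3); these rules are called *marked*. If it is $\mathsf 0$, go to (I1). Otherwise stop.

Marked rules have weight 2, and all others have weight 1.

Instructions (I2) and (I3) begin by pushing $\#$ on each work stack and never read below it. They restore the input and node stacks, and do not finish if a symbol they look for is absent. So, from their entry states, they act as described whatever the work stacks contain. Instruction (I3) moves the scanned symbols to a work stack and back, so its duration is proportional to their number, up to an additive constant.

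The index $\nu$ enters only through the first rules of (I2), which also push $\mathsf 1^\nu$ on a work stack. Hence the numbers of stacks and rules, and therefore the order of $S$, do not depend on $\nu$.

Once (I2) has been passed from its entry state, each execution of (I1) extends the stored sequence by one term, and (I2) checks the result. Therefore,

$$\text{if some run enters (I1) infinitely often, then }\nu\notin P.\tag{17}$$

Conversely, let $(\alpha_1,\alpha_2,\dots)$ be an infinite branch, and let $m_1,m_2,\dots\geq0$ be any integers. Start at (I1), with $\#$ on top of the node stack and with the input

$$\mathsf 1^{\alpha_1}\mathsf 0\,\mathsf 1^{m_1}\mathsf 0\,\mathsf 1^{\alpha_2}\mathsf 0\,\mathsf 1^{m_2}\mathsf 0\cdots.\tag{18}$$

The run is infinite, and its $j$th visit to the loop (I3)–(I4) applies $m_j$ marked rules.

### 5.2. Boundedness when the directions converge

**Theorem 5.2:** *From $\nu$ one can compute an integer PD matrix $W_\nu$, of order independent of $\nu$, such that:*

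(i) *EiCP$(W_\nu,I)$ has a unique solution $(\lambda^*,p^*)$ with $\|p^*\|=1$, and $\lambda_k\to\lambda^*$ and $\hat p^k/\|\hat p^k\|\to p^*$ for every starting point;*

(ii) *all sequences $\{\hat p^k\}$ are bounded if and only if $\nu\in P$.*

**Proof:** Use $M_\nu$ and $U=e^t$ in (15). By (16),

$$K^{-k}\xi^k=\xi^0+\sum_{j<k}K^{-j-1}|x^j|,$$

which is positive for $k\ge1$. If $\{x^k\}$ is not persistent, it is bounded, so $\epsilon_k=O(K^{-k})$. Otherwise it follows an infinite run. Put $\Omega_l=\omega_0+\dots+\omega_l$ and $q_l=\omega_l/\Omega_l$. The formula above gives

$$\epsilon_{k_0+2l}\asymp\epsilon_{k_0+2l+1}\asymp q_l.\tag{19}$$

If the run has finitely many marked rules, then $q_l\asymp1/l$.

Suppose that it has infinitely many. A completed scan finds a $\mathsf 0$ in the input stack, and each marked rule removes a symbol above it. So every visit to the loop is finite, and the run enters (I1) infinitely often. By (17), $\nu\notin P$. Moreover, the length of the stored word tends to infinity, and this word is scanned between any two marked rules. So, for any $m$ and all large $l$, at most one of the $m$ rules before step $l$ is marked, and then $\Omega_l\ge m\omega_l/2$. Thus $q_l\to0$.

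In all cases $\epsilon_k\to0$, so $\hat p^k/\|\hat p^k\|\to e^{n+1}$ and $\lambda_k\to K$. Every solution is a fixed point of (2), so $(K,e^{n+1})$ is the only normalized one. This proves (i). If $\nu\in P$, then $\epsilon_k=O(1/k)$ for every starting point, and all sequences are bounded by Proposition 5.1.

Now let $\nu\notin P$. We choose $m_1,m_2,\dots$ in (18) successively. Let the $j$th visit to the loop last from step $l_0$ to step $l_1$. Neither $l_0$ nor the stored word depends on $m=m_j$. For large $m$, the visit makes $m+1$ passes of $O(m)$ steps each. So $l_1-l_0\le\beta m^2$, with $\beta$ independent of $j$. Also, for large $m$,

$$\Omega_{l_1}/\Omega_{l_0}\ge2^m/(l_0+1)\ge2^{m/2}.$$

Since $\Omega_l\le3\Omega_{l-1}$, we have $\log(\Omega_l/\Omega_{l-1})\le\omega_l/\Omega_{l-1}\le3q_l$. Summing over $l_0<l\le l_1$ gives $\sum q_l\ge m/9$. By the Cauchy–Schwarz inequality,

$$\sum_{l_0<l\le l_1}q_l^2\ge\frac1{81\beta}.$$

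This holds for every visit, so $\sum_lq_l^2=\infty$. By Corollary 4.3, some persistent sequence follows this run. By (19) and Proposition 5.1, the corresponding sequence $\{\hat p^k\}$ is unbounded. ■

### 5.3. Convergence when the iterates are bounded

**Theorem 5.3:** *From $\nu$ one can compute an integer PD matrix $W'_\nu$, of order independent of $\nu$, such that:*

(i) *all sequences $\{\hat p^k\}$ are bounded;*

(ii) *all of them converge if and only if $\nu\in P$.*

**Proof:** Modify $M_\nu$ by giving all rules weight 1 and deleting (I3), with jumps to (I3) redirected to (I4). The statements on (17) and (18) remain valid. Let $U$ have two rows. The first component of $Ux$ is the sum of the first entries of $\eta_i-\rho_ie$ over both even layers and all marked rules $i$. The second is the same sum over the unmarked rules.

The norms $\|\hat p^k\|$ are positive and nondecreasing. So a bounded sequence converges exactly when its directions converge.

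If $\{x^k\}$ is not persistent, then eventually $x^k$ is constant and $\xi^{k+1}=K\xi^k$. Either $\xi^k$ is eventually zero and $\{\hat p^k\}$ is eventually constant, or $\epsilon_k=O(K^{-k})$ and the directions converge. In both cases $\{\hat p^k\}$ converges.

Suppose that $\{x^k\}$ follows an infinite run, and let $\kappa_l$ count the marked rules among its first $l$ rules. For $l\ge1$, we have $Ux^{k_0+2l+1}=0$. Also, $Ux^{k_0+2l}$ equals $\gamma K^{2l}e^1$ if $i_{l-1}$ is marked, and $\gamma K^{2l}e^2$ otherwise. By (16), with $l=\lfloor(k-k_0)/2\rfloor$ and a constant $\gamma'>0$,

$$K^{-k}\xi^k=\gamma'(\kappa_l,\ l-\kappa_l)+O(1),\qquad K^{-k}x^k=O(1).$$

Hence $\epsilon_k=O(1/k)$, which proves (i). Moreover, $\{\hat p^k\}$ converges if and only if $\kappa_l/l$ does.

If $\nu\in P$, then by (17) every infinite run eventually stays in one instruction. So $\kappa_l/l$ tends to 0 or to 1. If $\nu\notin P$, choose the $m_j$ in (18) so that very large values alternate with very long stretches of zeros. Then $\kappa_l/l$ has lower limit 0 and upper limit 1, and Corollary 4.3 supplies a sequence that does not converge. ■

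In particular, by Proposition 2.1(i), the nondegeneracy assumptions in [9, Proposition 2.5] cannot both be omitted.

**Corollary 5.4:** (i) *For some fixed order, the set of integer PD matrices for which all sequences (2) are bounded is $\Pi^1_1$-complete. The same holds with "convergent" in place of "bounded".*

(ii) *There is an integer PD matrix for which (2) is bounded from every rational starting point and unbounded from some real one.*

**Proof:** Each iterate is a computable function of $W$, $k$ and the starting point. So boundedness and the Cauchy property are arithmetical in these data, and both sets in (i) are $\Pi^1_1$. They are complete by Theorems 5.2 and 5.3. If (ii) failed, the quantifier over starting points could be restricted to rational vectors, and the first set would be arithmetical. ■

## 6. Conclusion

We have shown that, for nonsymmetric data, the boundedness hypothesis for Algorithms A1 and B1 has no decidable characterization, and not even an arithmetical one. It is not necessary for convergence of the normalized iterates, and it is not sufficient for convergence of the iterates. Sufficient conditions for particular classes of matrices remain possible, but no effective list of them is complete.

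Our matrices are large and have very large entries, and we have not tried to reduce either. Each instance has a canonical vector as a solution, so the difficulty lies in predicting the algorithm and not in solving the problem. The results do not concern symmetric data or the line search variants of [9].

We do not know the smallest order at which undecidability appears, or whether Theorem 4.4 holds in a fixed order. We also do not know whether one can decide, given $A$ and $B$, if some splitting makes all sequences bounded.
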